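# The Limits of Blowing Up Sparse Inequalities for the Clique Partitioning Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Sørensen obtained new facets of the clique partitioning polytope by replacing the nodes of a wheel, or of a chorded cycle, with sets of nodes. We ask how far this construction can reduce the worst-case integrality gap on $n$ nodes. Their two families leave a gap of $\Theta(n)$. All valid inequalities that arise in the same way from $k$-degenerate graphs, with arbitrary coefficients and set sizes, leave a gap of $\Omega(n/(k\log^4 n))$, even when hypermetric and semidefinite constraints are added. For $k<n$, this is tight up to a factor of $O(\log^4 n)$. Some power of $\log n$ must appear in the bound, since for $k=2$ the gap is already $O(n/\log^{1/9} n)$.

**Key Words:** clique partitioning problem; polyhedral combinatorics; integrality gap

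## 1 Introduction

Let $V=\{1,\dots,n\}$, let $E$ be the edge set of the complete graph on $V$, and let $w\in\mathbb R^E$. The *clique partitioning problem* (CPP) asks for a partition of $V$ into sets, called cliques, that maximises the total weight of the edges inside cliques. The incidence vectors of these edge sets are the vertices of the *clique partitioning polytope* $P_n$. We write $\operatorname{opt}(w)$ for the optimal value. The *integrality gap* of a relaxation $\mathcal R\supseteq P_n$ is

$$\operatorname{gap}(\mathcal R)=\sup\left\{\frac{w^Tx}{\operatorname{opt}(w)}:\ x\in \mathcal R,\ \operatorname{opt}(w)>0\right\}.$$

Letchford & Sørensen [16] found two families of facets of $P_n$ by taking a known sparse inequality, replacing each node with a set, and adjusting the coefficients. To study everything that this method could produce, we make the following definition.

**Definition.** Let $\Gamma$ be a graph on $\{1,\dots,m\}$. An inequality $\alpha^Tx\le\beta$ is a *blow-up* of $\Gamma$ if $V$ has a partition into non-empty sets $S_1,\dots,S_m$ such that:

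- $\alpha$ is constant on the edges inside each $S_i$;
- for $i\ne j$, $\alpha$ is constant on the edges between $S_i$ and $S_j$, and this constant is zero unless $ij$ is an edge of $\Gamma$.

Nodes that do not appear in the inequality can be collected in one set, which is an isolated vertex of $\Gamma$. A graph is *$k$-degenerate* if its vertices can be ordered so that each has at most $k$ earlier neighbours. Let $\mathcal R^k_n$ be the set of points that satisfy every valid inequality for $P_n$ that is a blow-up of a $k$-degenerate graph. The number of sets, their sizes, the coefficients and the right-hand side are all unrestricted. Both families in [16] hold on $\mathcal R_n^4$.

We prove three results.

- The gap of $\mathcal R_n^k$ is $\Omega(n/(k\log^4n))$, even with all hypermetric inequalities and the semidefinite constraint added (Theorem 1).
- The two families of [16] leave a gap of $\Theta(n)$, even together with several other large classes of inequalities (Theorem 2).
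- The gap of $\mathcal R_n^k$ is at most $2n/k$ for $k<n$, and it is $O(n/\log^{1/9}n)$ for $k\ge2$ (Theorem 3).

Thus, for any fixed $k\ge2$, blow-ups of $k$-degenerate graphs improve on the gap of the two families by an unbounded factor, but only by a polylogarithmic one. These are asymptotic worst-case statements, and our constants are far from optimised.

Section 2 discusses earlier work, and Section 3 gives three lemmas for showing that a point satisfies an inequality. The three theorems are proved in Sections 4 to 6.

For $S\subseteq V$, we write $E(S)$ for the set of edges inside $S$, and $x(S)$ for the sum of $x_e$ over $E(S)$. For disjoint $S$ and $T$, we define $E(S:T)$ and $x(S:T)$ in the same way, using the edges between $S$ and $T$. We put $n_i=|S_i|$ and $L=\ln n$. Given $x\in\mathbb R^E$, we let $X$ be the symmetric matrix with unit diagonal and off-diagonal entries $x_{uv}$. Since $0\in P_n$, every valid inequality $\alpha^Tx\le\beta$ has $\beta\ge0$.

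## 2 Literature Review

Grötschel & Wakabayashi [12] introduced the *2-partition* inequalities

$$x(S:T)-x(S)-x(T)\le\min\{|S|,|T|\},$$

for disjoint non-empty sets $S$ and $T$. These include the transitivity inequalities. Like the bounds $0\le x_e\le1$, they hold on $\mathcal R_n^1$.

The 2-chorded odd cycle inequalities also come from [12]. Chopra & Rao [5] found the odd wheel inequalities, and Sørensen [21] replaced the rim nodes of the wheel with sets. Further lifting results appear in [2, 19], and cycles with longer chords are treated in [14, 17].

The two families of Letchford & Sørensen [16] use disjoint non-empty sets, with indices read modulo $c$. For odd $c\ge3$, the *generalised odd wheel* (GOW) inequality is

$$\sum_{i=1}^c\big(x(H:S_i)-x(S_i)-x(S_i:S_{i+1})\big)-\lfloor c/2\rfloor\, x(H)\le\lfloor c/2\rfloor\,|H|. \tag{1}$$

For $c\ge5$ and $\sum_in_i$ odd, the *generalised 2-chorded odd cycle* (G2COC) inequality is

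$$\sum_{i=1}^c\big(x(S_i:S_{i+1})-x(S_i)-x(S_i:S_{i+2})\big)\le\Big\lfloor\tfrac12\sum_{i=1}^c n_i\Big\rfloor. \tag{2}$$

These are blow-ups of 3-degenerate and 4-degenerate graphs, respectively.

We also use some dense constraints. For a partition, $b^TXb$ is the sum over the cliques $C$ of $(\sum_{u\in C}b_u)^2$. Hence $X$ is positive semidefinite on $P_n$, and the *hypermetric* inequalities

$$b^TXb\ge\sum_{u\in V}b_u\qquad(b\in\mathbb Z^V)$$

are valid (see [7] for background). Let $\mathcal H_n$ be the set of points that satisfy both conditions. Some other dense families, such as the general clique-web inequalities [6], are outside the scope of our results.

Goemans [11] compared families of inequalities by their worst-case strength for the travelling salesman problem. Laurent & Varvitsiotis [15] give results of a similar kind for the cut polytope. The CPP is NP-hard to approximate within $n^{1-\varepsilon}$ [1, 22], but this says nothing about relaxations that may themselves be hard to solve. For the related maximum clique problem, large gaps are known for the theta function [8] and for linear programs of limited size [4]. Size bounds do not help here, since there are already exponentially many 2-partition inequalities. We are not aware of a published lower bound on the gap that covers (1) and (2).

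Several ingredients of our proofs come from elsewhere. Feige & Schechtman [9] used random points on a sphere to build gap instances for max-cut. Gram matrices of vectors in a circular cone are a known source of matrices that are not completely positive [20]. The greedy step in Lemma 7 follows the weak regularity argument of Frieze & Kannan [10].

We will need three standard facts.

**Fact 1** (Hermite expansion [18, Ch. 11]). *Let $Z,Z'$ be jointly normal, each standard, with correlation $\rho$, and let $f$ be bounded and measurable. Then $\mathbb E f(Z)f(Z')=\sum_{l\ge0}c_l^2\rho^l$, where $c_0=\mathbb Ef(Z)$, $c_1=\mathbb E Zf(Z)$ and $\sum_lc_l^2=\mathbb Ef(Z)^2$.*

**Fact 2** ([3]). *The completely positive matrices of a given order, that is, the finite sums of matrices $zz^T$ with $z\ge0$, form a closed convex cone.*

**Fact 3** (volume bound). *In a normed space of dimension $D$, a ball of radius $R$ can be covered by at most $(1+2R/R')^D$ balls of radius $R'$.*

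## 3 Certifying Fractional Points

We fix two constants for the rest of the paper. Let $Z$ be standard normal, define $\tau$ by $\mathbb E[Z\mid Z>\tau]=\sqrt8$, and put $a=\Pr(Z>\tau)$. By Jensen's inequality, $e^8\le\mathbb E[e^{\sqrt8Z}\mid Z>\tau]\le e^4/a$. Hence $a<1/50$.

Our fractional points are built from unit vectors $g_u$, for $u\in V$. We write $\rho_{uv}=\langle g_u,g_v\rangle$, and we let $\bar g_i$ be the mean of the $g_u$ with $u\in S_i$. The averages of $\rho_{uv}$ over $E(S_i:S_j)$ and over $E(S_i)$ are, respectively,

$$\langle\bar g_i,\bar g_j\rangle\qquad\text{and}\qquad\|\bar g_i\|^2-\frac{1-\|\bar g_i\|^2}{n_i-1}. \tag{3}$$

A blow-up depends on a point only through averages of this kind. The first lemma matches these averages with a single random clique.

**Lemma 1.** *Let $\alpha^Tx\le\beta$ be a valid blow-up of $\Gamma$, with sets $S_1,\dots,S_m$. Let $\varphi_1,\dots,\varphi_m$ be jointly distributed random variables in $[0,1]$, with $\varphi_i\le2a$ and $\mathbb E\varphi_i=a$ whenever $n_i\ge2$. Suppose that $y\in\mathbb R^E$ has average $\mathbb E\varphi_i\varphi_j$ over $E(S_i:S_j)$ for each edge $ij$ of $\Gamma$. Suppose also that, whenever $n_i\ge2$, its average $d_i$ over $E(S_i)$ satisfies*

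$$\max\Big\{0,\ \mathbb E\varphi_i^2-\frac{8a^2}{n_i-1}\Big\}\le d_i\le\mathbb E\varphi_i^2.$$

*Then $\alpha^Ty\le\beta$.*

*Proof.* We choose a random set $C$, and put $N_i=|C\cap S_i|$. Given the $\varphi_i$, the sets $C\cap S_i$ are chosen independently, and $N_i$ has conditional mean $n_i\varphi_i$. Thus $\mathbb EN_iN_j=n_in_j\mathbb E\varphi_i\varphi_j$ for $i\ne j$.

If $n_i=1$, or if $\alpha\ge0$ on $E(S_i)$, each node of $S_i$ joins $C$ independently with probability $\varphi_i$. For $n_i\ge2$, this gives $\mathbb EN_i(N_i-1)=n_i(n_i-1)\mathbb E\varphi_i^2\ge n_i(n_i-1)d_i$.

Otherwise, we obtain $N_i$ by rounding $n_i\varphi_i$ up or down at random. If $2an_i\le1$, then $N_i(N_i-1)=0\le n_i(n_i-1)d_i$. If $2an_i>1$, the conditional variance of $N_i$ is at most $1/4<an_i/2$. Using $a/2\ge12a^2$ and $\mathbb E\varphi_i^2\le4a^2$, we get

$$\mathbb EN_i(N_i-1)\le n_i^2\,\mathbb E\varphi_i^2-\frac{an_i}2\le n_i(n_i-1)\mathbb E\varphi_i^2-8a^2n_i\le n_i(n_i-1)d_i.$$

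So the partition into $C$ and singletons has expected $\alpha$-weight at least $\alpha^Ty$. Its weight never exceeds $\beta$. □

The second lemma shows that a constant vector has some slack on any sparse part of a valid inequality.

**Lemma 2.** *Let $\alpha^Tx\le\beta$ be valid for $P_n$, let $U\subseteq V$, and let $F=\{e\in E(U):\alpha_e\ne0\}$. If the graph $(U,F)$ is $\Delta$-degenerate, then for every integer $q\ge2$,*

$$\beta\ge\frac{\alpha(V)}q+\frac1{48(\Delta+q)}\sum_{e\in F}|\alpha_e|.$$

*Proof.* Let $Q$ be the least multiple of $q$ that exceeds $\Delta$, so $Q\le\Delta+q$. Using the degeneracy order, give each node of $U$ one of $Q$ labels, so that the ends of each edge in $F$ have different labels. Let $W=\sum_{e\in F}|\alpha_e|$, and let $W^+$ be the part of this sum that comes from positive coefficients.

We will colour $U$ at random with $q$ colours. The other nodes receive independent uniform colours, and the colour classes are the cliques. Each edge outside $E(U)$ is then monochromatic with probability $1/q$. If $e\in F$ is monochromatic with probability $p_e$, validity gives

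$$\beta-\alpha(V)/q\ge\sum_{e\in F}\alpha_e(p_e-1/q). \tag{4}$$

Suppose first that $W^+\le W/3$. Distribute the labels among the colours uniformly at random, with $Q/q$ labels for each colour. For $e\in F$ we get $p_e=(Q/q-1)/(Q-1)$, so $p_e-1/q=-(1-1/q)/(Q-1)$. Since $\sum_{e\in F}\alpha_e\le-W/3$, the right-hand side of (4) is at least $W/(6Q)$.

Now suppose that $W^+>W/3$. Independently, each node of $U$ becomes a *leader* with probability $1/2$, and each leader calls a uniformly random label. A non-leader $u$ joins $v$ if $\alpha_{uv}>0$ and $v$ is the only earlier neighbour of $u$ that calls the label of $u$. This divides $U$ into groups, where a non-leader that joins nobody stays alone.

The nodes that join a given leader share a label, so no edge of $F$ runs between them. Hence no negative edge lies in a group. Each positive edge of $F$ lies in a group with probability at least

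$$\frac12\cdot\frac1{2Q}\cdot\Big(1-\frac\Delta{2Q}\Big)\ge\frac1{8Q}.$$

Give the groups independent uniform colours. The right-hand side of (4) is then at least $(1-1/q)W^+/(8Q)\ge W/(48Q)$. □

The third lemma deals with the dense constraints.

**Lemma 3.** *Let $x_{uv}=\gamma(1+K\rho_{uv})$, where $0<\gamma\le1/10$ and $0\le K\le4$. Then $X$ is positive semidefinite. If $x$ satisfies all valid inequalities that involve at most 19 nodes, then $x\in\mathcal H_n$.*

*Proof.* For $b\in\mathbb R^V$, put $\sigma=\sum_ub_u$. Then

$$b^TXb=(1-\gamma-\gamma K)\|b\|^2+\gamma\sigma^2+\gamma K\Big\|\sum_ub_ug_u\Big\|^2\ge(1-5\gamma)\|b\|^2+\gamma\sigma^2\ge0.$$

Now let $b$ be integral, with at least 20 non-zero entries. If $\|b\|^2\ge2\sigma$, then $b^TXb\ge\|b\|^2/2\ge\sigma$. Otherwise $\sigma>10$ and $\sigma^2>5\|b\|^2$, so $b^TXb\ge\|b\|^2\ge\sigma$. □

## 4 Blow-Ups of Sparse Graphs

The following theorem is our main result.

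**Theorem 1.** *There is an absolute constant $\kappa>0$ such that, for all $n\ge3$ and $k\ge1$,*

$$\operatorname{gap}(\mathcal R_n^k\cap\mathcal H_n)\ge\frac{\kappa\,n}{k\ln^4n}.$$

The idea is to choose the $g_u$ so that every large set has a short mean vector. One random clique then reproduces, almost exactly, all averages that involve a large set. The remaining errors lie among the small sets. There the inequality is sparse, and Lemma 2 absorbs them.

We first construct the instance. Put

$$r=\lceil512L^2\rceil,\qquad s=\lceil512L\rceil,\qquad\eta=\frac1{64L}.$$

Given $h_1,\dots,h_n\in\{-1,1\}^r$, let $g_u=h_u/\sqrt r$ and $t_{uv}=\langle h_u,h_v\rangle=r\rho_{uv}$. The weights are

$$w_{uv}=r-8+4t_{uv}-t_{uv}^2. \tag{5}$$

**Lemma 4.** *The weights (5) always satisfy $\operatorname{opt}(w)\le nr^2/2$. For large $n$, the $h_u$ can be chosen so that:*

*(a) $\rho_{uv}^2\le\eta$ for all $u\ne v$;*

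*(b) for every set of at least $s$ nodes, the mean of the $g_u$ has squared norm at most $\eta$;*

*(c) $\sum_{uv\in E}w_{uv}(1+4\rho_{uv})\ge3n^2$.*

*Proof.* Let $C$ be a set of $\ell$ nodes. Put $\mu=\sum_{u\in C}g_u$ and $M=\sum_{u\in C}g_ug_u^T-(\ell/r)I$. Let $f$ be a unit vector with $\langle\mu,f\rangle=\|\mu\|$. By Cauchy–Schwarz, with $\|\cdot\|_F$ the Frobenius norm,

$$\|\mu\|^2\le\ell\sum_{u\in C}\langle g_u,f\rangle^2\le\ell\|M\|_F+\frac{\ell^2}r\le\frac r4\|M\|_F^2+\frac{2\ell^2}r.$$

Summing over all ordered pairs in $C$, including those with $u=v$, we have $\sum t_{uv}=r\|\mu\|^2$ and $\sum t_{uv}^2=r^2\|M\|_F^2+r\ell^2$. The same sum of the expression (5) is therefore

$$4r\|\mu\|^2-r^2\|M\|_F^2-8\ell^2\le0.$$

Each term with $u=v$ is at least $-r^2$. Hence $w(C)\le\ell r^2/2$, which gives the bound on $\operatorname{opt}(w)$.

Now choose the $h_u$ independently and uniformly. We show that each property fails with probability $o(1)$.

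For (a), Hoeffding's inequality gives $\Pr(\rho_{uv}^2>\eta)\le2e^{-r\eta/2}\le2n^{-4}$ for each edge.

For (b), it suffices to treat sets $S$ with exactly $s$ nodes, since the mean over a larger set is an average of such means. Each coordinate $Y$ of $\sum_{u\in S}h_u$ is a sum of $s$ independent signs. With $Z$ an independent standard normal variable,

$$\mathbb Ee^{Y^2/(4s)}=\mathbb Ee^{ZY/\sqrt{2s}}\le\mathbb Ee^{Z^2/4}=\sqrt2.$$

By Markov's inequality, $\|\sum_{u\in S}h_u\|^2$ exceeds $4s(r+sL)$ with probability at most $2^{r/2}e^{-r}n^{-s}$. So with probability $1-o(1)$ this happens for no $S$. Every mean then has squared norm at most $4/s+4L/r\le\eta$.

For (c), the first three moments of $t_{uv}$ are $0$, $r$ and $0$. So each term of the sum has expectation $-8+16=8$, and the sum has expectation $4n(n-1)$. The terms are pairwise independent, because the distribution of $t_{uv}$ given $h_u$ does not depend on $h_u$. Each term is $O(r^2)$ in absolute value, so the variance is $O(n^2r^4)=o(n^4)$. Chebyshev's inequality completes the proof. □

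*Proof of Theorem 1.* The set $\mathcal R^k_n$ shrinks as $k$ grows, so at the cost of a constant factor we may assume that $k\ge19$. Let $q=\lceil3072k/a^2\rceil$. Since the gap is at least 1, we may also assume that $n$ exceeds a large absolute constant and that $q\le n$. Take the vectors from Lemma 4, and define

$$x^*_{uv}=\frac{1+4\rho_{uv}}q.$$

By Lemma 4, $w^Tx^*\ge3n^2/q$ and $\operatorname{opt}(w)\le nr^2/2$. The ratio of these bounds is $6n/(qr^2)=\Omega(n/(kL^4))$. It remains to show that $x^*\in\mathcal R_n^k$. Indeed, Lemma 3 then gives $x^*\in\mathcal H_n$, and $x^*\ge0$ implies that some weight is positive, so $\operatorname{opt}(w)>0$.

Let $\alpha^Tx\le\beta$ be a valid blow-up of a $k$-degenerate graph. Call one of its sets *small* if it has fewer than $s$ nodes, and *large* otherwise. Let $U$ be the union of the small sets, and let $W=\sum_{e\in E(U)}|\alpha_e|$.

List the nodes of $U$ set by set, in the degeneracy order. This shows that the edges of $E(U)$ with non-zero coefficients form a $\Delta$-degenerate graph, where $\Delta=(k+1)(s-1)\le1024kL$. Apply Lemma 2 to $U$, apply it again to $V$ with $n$ in place of $\Delta$, and average the two bounds. Since $q\le n$, we obtain

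$$\frac{\alpha(V)}q\le\beta-\frac W{96(\Delta+q)}-\frac{\|\alpha\|_1}{192n}. \tag{6}$$

Next, break every small set into singletons. We regard the inequality as a blow-up of a complete graph, with this finer partition. Let $\xi$ be a standard normal vector in $\mathbb R^r$. For $u\in U$, let $\varphi_u$ be the indicator of the event $\langle g_u,\xi\rangle>\tau$. For a large set $S_i$, put

$$\lambda_i=a\big(1+\sqrt8\,\langle\bar g_i,\xi\rangle\big),$$

and let $\varphi_i$ be the point of $[0,2a]$ nearest to $\lambda_i$. By symmetry, $\mathbb E\varphi_i=a$.

By Lemma 4(b), the normal variable $\sqrt8\langle\bar g_i,\xi\rangle$ has variance at most $1/(8L)$. The normal tail bound gives

$$\mathbb E(\varphi_i-\lambda_i)^2\le a^2\int_0^\infty4t\,e^{-4L(1+t)^2}dt\le n^{-4}\int_0^\infty4t\,e^{-4Lt^2}dt\le n^{-4}.$$

All of the variables $\varphi_u$, $\varphi_i$ and $\lambda_i$ have second moment at most 1. So, by Cauchy–Schwarz, replacing each $\varphi_i$ with $\lambda_i$ changes the expectation of a product of two variables by at most $2n^{-2}$.

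The choice of $\tau$ gives $\mathbb E\varphi_u=a$ and $\mathbb E\varphi_u\xi=a\sqrt8\,g_u$. Hence, for $u\in U$ and large sets $S_i,S_j$ (possibly equal),

$$\mathbb E\lambda_i\lambda_j=a^2\big(1+8\langle\bar g_i,\bar g_j\rangle\big),\qquad\mathbb E\varphi_u\lambda_j=a^2\big(1+8\langle g_u,\bar g_j\rangle\big). \tag{7}$$

For distinct $u,v\in U$, Fact 1 and Lemma 4(a) give

$$\big|\mathbb E\varphi_u\varphi_v-a^2(1+8\rho_{uv})\big|\le\rho_{uv}^2\le\eta. \tag{8}$$

Define $y\in\mathbb R^E$ as follows. Between two sets of the finer partition, $y$ equals the expected product of their variables $\varphi$. Inside a large set $S_i$, it equals

$$\mathbb E\varphi_i^2-\frac{8a^2(1-\|\bar g_i\|^2)}{n_i-1}.$$

This value is non-negative, since $\mathbb E\varphi_i^2\ge a^2$ and $n_i\ge9$. Lemma 1 now gives $\alpha^Ty\le\beta$.

Let $z_{uv}=a^2(1+8\rho_{uv})$. By (8), $y$ and $z$ differ by at most $\eta$ on each edge of $E(U)$. By (3) and (7), their averages differ by at most $2n^{-2}$ inside each large set, and between each large set and any other set. Therefore

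$$\alpha^Tz\le\beta+\eta W+2n^{-2}\|\alpha\|_1. \tag{9}$$

Finally, note that $2x_e^*=1/q+z_e/(a^2q)$. Divide (9) by $a^2q$ and add (6). Since $a^2q\ge1$ and $\beta\ge0$, we obtain

$$2\alpha^Tx^*\le2\beta+\Big(\frac\eta{a^2q}-\frac1{96(\Delta+q)}\Big)W+\Big(\frac2{n^2}-\frac1{192n}\Big)\|\alpha\|_1.$$

When $L\ge3/a^2$, we have $96\eta(\Delta+q)\le1536k+3q/(2L)\le a^2q$, so the first bracket is non-positive. The second is non-positive for $n\ge384$. Thus $\alpha^Tx^*\le\beta$. □

In particular, a family of blow-ups can achieve a gap of $n^{1-\varepsilon}$ only if it uses graphs of degeneracy $\Omega(n^\varepsilon/\log^4n)$.

## 5 The GOW and G2COC Inequalities

For the two families of [16], we can remove the logarithmic factor. By the *support* of an inequality, we mean the graph of edges with non-zero coefficients.

**Theorem 2.** *Fix an integer $m\ge1$. Let $\mathcal Q_n$ be the set of points in $\mathcal R_n^1\cap\mathcal H_n$ that satisfy:*

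*(i) all GOW and G2COC inequalities, for all $c$ and all set sizes;*

*(ii) all valid blow-ups of graphs with at most $m$ vertices;*

*(iii) all valid inequalities whose support is $m$-degenerate.*

*Then $\operatorname{gap}(\mathcal Q_n)=\Theta(n)$, where the constant in the lower bound depends on $m$.*

The main step is to show that, at nearly constant points, the two families add nothing to the 2-partition inequalities.

**Lemma 5.** *Suppose that $x$ satisfies all 2-partition inequalities, and that for some $\gamma>0$ we have $3\gamma\le x_e\le4\gamma$ for all $e$. Then $x$ satisfies (1) and (2).*

*Proof.* We begin with (1). For $c=3$ it follows from a single 2-partition inequality, so let $c\ge5$. By the AM–GM inequality, the numbers $n_{i-1}/n_{i+2}+n_{i+3}/n_i$ have average at least 2. After rotating the indices, we therefore have $n_cn_1+n_3n_4\ge2n_1n_3$.

Add the $\lfloor c/2\rfloor$ 2-partition inequalities between $H$ and each of

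$$S_1\cup S_2\cup S_3,\quad S_4\cup S_5,\quad\dots,\quad S_{c-1}\cup S_c.$$

The resulting right-hand side is at most that of (1). The left-hand side of (1), minus the resulting left-hand side, is at most

$$x(S_1:S_3)-x(S_c:S_1)-x(S_3:S_4)\le4\gamma n_1n_3-6\gamma n_1n_3<0.$$

We turn to (2). Call the link $\{i,i+1\}$ *good* if

$$\frac{n_{i-1}}{n_i}+\frac{n_{i+2}}{n_{i+1}}\ge\frac43.$$

These numbers also have average at least 2, so a good link exists. Choose a maximal family of pairwise disjoint good links, and cut the cycle at them. This leaves one or more arcs, each with at least two indices.

For each arc, take the 2-partition inequality that places the sets of the arc alternately on its two sides. The right-hand sides sum to an integer that is at most $\frac12\sum_in_i$, and hence at most the right-hand side of (2). Subtract the sum of the left-hand sides from the left-hand side of (2). No chord $\{i,i+2\}$ passes over two cut links. So the difference consists of one term

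$$x(S_i:S_{i+1})-x(S_{i-1}:S_{i+1})-x(S_i:S_{i+2}) \tag{10}$$

for each cut link, and one term

$$\sum_{1\le i<j\le t,\ j-i\ge3}(-1)^{j-i}\,x(S_i:S_j) \tag{11}$$

for each arc, where the indices of the arc are renumbered $1,\dots,t$.

Such a term is non-positive if the number of edges that it counts positively is at most $3/4$ of the number that it counts negatively. For (10), this is the definition of a good link. For (11), the maximality of the family gives

$$\frac{n_{i-1}}{n_i}+\frac{n_{i+2}}{n_{i+1}}<\frac43\qquad(2\le i\le t-2). \tag{12}$$

We use the fact that a positive number and its reciprocal sum to at least 2. If $t\ge8$, adding (12) for $i=2,4,6$ gives a contradiction. If $t\le4$, then (11) has no positive part. Three cases remain.

- If $t=5$, then (12) gives $n_2>\frac34n_1$ and $n_4>\frac34n_5$. Hence $n_1n_5<\frac23(n_1n_4+n_2n_5)$.
- If $t=6$, adding (12) for $i=2,4$ gives $n_1/n_2+n_6/n_5<\frac23$. Hence $n_1n_5+n_2n_6<\frac23n_2n_5$.
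- If $t=7$, that bound still holds. Adding (12) for $i=3,5$ gives $n_7<\frac23n_6$, so also $n_1n_7+n_3n_7<\frac23(n_1n_6+n_3n_6)$.

In each case (11) is non-positive. □

**Lemma 6.** *Let $0<\delta\le1$ and $z_{uv}=a^2(1+\delta\rho_{uv})$, for arbitrary unit vectors $g_u$. Then $z\in\mathcal R_n^1$, and $z$ satisfies every valid blow-up of a graph with at most $1/\delta$ vertices.*

*Proof.* Consider a valid blow-up of $\Gamma$. Suppose that we have random variables $Y_i$ with mean zero and $|Y_i|\le\delta^{-1/2}$, such that $\mathbb EY_iY_j=\langle\bar g_i,\bar g_j\rangle$ whenever $i=j$ or $ij$ is an edge. By (3), Lemma 1 then applies with $y=z$ and $\varphi_i=a(1+\sqrt\delta\,Y_i)$.

If $\Gamma$ is 1-degenerate, it is a forest, and we take $Y_i=\pm\|\bar g_i\|$. Each root gets a uniformly random sign. Each other vertex copies the sign of its parent with probability $(1+\cos\theta)/2$, where $\theta$ is the angle between their mean vectors. (If either vector is zero, any $\theta$ will do.)

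If $\Gamma$ has at most $1/\delta$ vertices, the $\bar g_i$ lie in a subspace with an orthonormal basis $f_1,\dots,f_D$, where $1\le D\le1/\delta$. We take $Y_i=\langle\bar g_i,\xi\rangle$, where $\xi$ is uniform on the $2D$ vectors $\pm\sqrt Df_j$. □

*Proof of Theorem 2.* The upper bound follows from Theorem 3(a) below. For the lower bound, we may assume that $m\ge96$. Put $\delta=1/m$ and $q=\lceil m/a^2\rceil$. We claim that, for any unit vectors $g_u$, the point

$$x^*_{uv}=\frac{1+\delta\rho_{uv}}q$$

lies in $\mathcal Q_n$.

It is the point of Lemma 6 multiplied by $1/(a^2q)\le1$, so it lies in $\mathcal R_n^1$ and satisfies (ii). Lemma 3 then gives $x^*\in\mathcal H_n$, and Lemma 5 gives (i). Since $|x^*_e-1/q|\le1/(96q)\le1/(48(m+q))$, Lemma 2 with $U=V$ gives (iii).

Let $p_1,\dots,p_N$ be unit vectors in $\mathbb R^{5m}$, including the coordinate vectors and their negatives, such that every unit vector has inner product at least $1/2$ with one of them. We show that the matrix $B$ with entries $1+\delta\langle p_i,p_j\rangle$ is not completely positive.

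Suppose that $B=\sum_lz_lz_l^T$, with $z_l\ge0$. Each $z_l$ lies in the range of $B$, so its entries have the form $b_l+\langle\mu_l,p_i\rangle$. The vectors $(1,p_i)$ span $\mathbb R^{5m+1}$, so $\sum_lb_l^2=1$ and $\sum_l\mu_l\mu_l^T=\delta I$. Non-negativity and the choice of the $p_i$ give $\|\mu_l\|\le2b_l$. Taking traces yields $5=\sum_l\|\mu_l\|^2\le4$, a contradiction.

By Fact 2, there is a symmetric matrix $A$, depending only on $m$, with $\sum_{i,j}A_{ij}B_{ij}=-1$ and $z^TAz\ge0$ for all $z\ge0$. In particular, $A_{ii}\ge0$.

Let $n\ge N$ and $d=\lfloor n/N\rfloor$. For each $i$, take $d$ nodes of *type* $i$, and give them the vector $p_i$. An edge between types $i$ and $j$ (possibly equal) has weight $-A_{ij}$. Any remaining nodes receive arbitrary unit vectors and zero weights.

A clique with $z_i$ nodes of each type $i$ has weight $\frac12(\sum_iA_{ii}z_i-z^TAz)$. Hence $\operatorname{opt}(w)\le\frac d2\operatorname{tr}A$. On the other hand,

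$$w^Tx^*=\frac1{2q}\Big(d^2+d\sum_iA_{ii}B_{ii}\Big)\ge\frac{d^2}{2q}.$$

So $\operatorname{opt}(w)>0$, and the gap is at least $d/(q\operatorname{tr}A)=\Omega(n)$. □

Theorem 2 does not mean that the inequalities of [16] are individually weak. Let $n=5d$ with $d$ odd, and place $d$ of the vectors $g_u$ at each vertex of a regular pentagon on the unit circle. By Lemmas 3 and 6, the point $a^2(1+\rho_{uv})$ satisfies the semidefinite constraint and lies in $\mathcal R_n^1$. For the five corresponding sets, the left-hand side of (2) exceeds $5a^2(\sqrt5/2-1)d^2$. So this point violates a G2COC inequality by a factor of $\Omega(n)$. The quadratic form behind this inequality is the Horn form, one of the copositive forms studied in [13].

## 6 Upper Bounds

We now show that Theorem 1 is nearly tight, and that it would be false without a logarithmic factor.

**Theorem 3.** *(a) If $1\le k<n$, then $\operatorname{gap}(\mathcal R_n^k)\le2n/k$.*

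*(b) If $k\ge2$, then $\operatorname{gap}(\mathcal R_n^k)=O(n/\ln^{1/9}n)$.*

Part (b) needs two lemmas. The first says that every point of $\mathcal R_n^2$ is nearly symmetric, row by row.

**Lemma 7.** *Let $x\in\mathcal R_n^2$, $0<\varepsilon\le1/2$ and $n\ge\varepsilon^{-2}$. Then $V$ has a partition into at most $(10/\varepsilon)^{1/\varepsilon^4}$ classes such that*

$$\sum_{v\in V}|X_{uv}-X_{\pi(u)\pi(v)}|\le6\varepsilon n$$

*for every node $u$ and every permutation $\pi$ that maps each class to itself.*

*Proof.* Let $b\in\{-1,1\}^V$ and $\theta\in\mathbb R$, and let $\mathbf 1_u$ be the coordinate vector of $u$. The valid inequality $(b-\theta\mathbf 1_u)^TX(b-\theta\mathbf 1_u)\ge0$ is a blow-up of a graph with at most three vertices, so $x$ satisfies it. Given $b\in[-1,1]^V$, put $\theta=(Xb)_u$ and round the entries of $b$ independently to signs, preserving their means. Taking expectations gives

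$$(Xb)_u^2\le b^TXb+n. \tag{13}$$

We build a subspace $\mathcal W$ spanned by sign vectors, starting from $\{0\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal W^\perp$. While some $b\in\mathcal W^\perp\cap[-1,1]^V$ has $b^TXb>\varepsilon^2n^2$, we add to $\mathcal W$ the vector $\sigma\in\{-1,1\}^V$ of signs of $\Pi Xb$. At such a step,

$$\varepsilon^2n^2<b^T\Pi Xb\le\sigma^T\Pi Xb\le\sqrt n\,\|X\Pi\sigma\|.$$

So the unit vector $f=\Pi\sigma/\|\Pi\sigma\|$ has $\|Xf\|>\varepsilon^2n$. The successive vectors $f$ are orthonormal, and $\|X\|_F\le n$. The process therefore stops after $D\le\varepsilon^{-4}$ steps.

At the end, (13) gives $(Xb)_u\le2\varepsilon n$ for all $b\in\mathcal W^\perp\cap[-1,1]^V$. By linear programming duality, row $u$ of $X$ is within $\ell_1$-distance $2\varepsilon n$ of some $Y_u\in\mathcal W$. Note that $\|Y_u\|_1\le2n$. By Fact 3, we can assign the $Y_u$ to at most $(5/\varepsilon)^D$ balls of $\ell_1$-radius $\varepsilon n$.

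Put two nodes in the same class if they are assigned the same ball and have equal entries in each of the $D$ sign vectors. There are at most $(10/\varepsilon)^D$ classes, and every vector in $\mathcal W$ is constant on each of them. Writing $X_u$ for row $u$, the sum in the statement is at most

$$\|X_u-Y_u\|_1+\|Y_u-Y_{\pi(u)}\|_1+\|Y_{\pi(u)}-X_{\pi(u)}\|_1\le6\varepsilon n.\qquad\square$$

The second lemma removes very negative weights.

**Lemma 8.** *Let $\operatorname{opt}(w)=1$ and $\Lambda\ge1$. There are $p\in\mathbb R_+^V$ and $w'\ge w$ such that $\sum_up_u\le3$, $|w'_{uv}|\le\Lambda(p_u+p_v)$ for all edges, and $\operatorname{opt}(w')\le\lceil4n/\Lambda\rceil$.*

*Proof.* Build a matching greedily from the positive edges, in order of decreasing weight. Its weight is at most 1. Let $p_u$ be $1/n$ plus the weight of the matching edge at $u$, if there is one. Then $\sum_up_u\le3$, and $w_{uv}\le p_u+p_v$ for every edge. Put $w'_{uv}=\max\{w_{uv},-\Lambda(p_u+p_v)\}$, and call an edge *raised* if its weight has changed.

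Let $q=\lceil4n/\Lambda\rceil$. Refine an optimal partition for $w'$ by colouring the nodes independently and uniformly with $q$ colours. Then, for every raised edge $uv$ inside a refined clique, make $u$ and $v$ singletons.

No raised edge survives. The weight lost on other edges can be charged to these raised edges, where $uv$ pays $p_u+p_v+2p_z$ for each further node $z$ of its refined clique. We have $n(p_u+p_v)\ge2$. So, for a raised edge inside an original clique, the expected charge is at most

$$\frac{n(p_u+p_v)+6}{q^2}\le\frac{4n(p_u+p_v)}{q^2}\le-\frac{w'_{uv}}q.$$

Each other edge inside an original clique lies inside a refined clique with probability $1/q$. The final partition thus has expected $w$-weight at least $\operatorname{opt}(w')/q$. This weight is at most 1. □

*Proof of Theorem 3.* (a) Let $x\in\mathcal R_n^k$. Its restriction to any $k+1$ nodes lies in $P_{k+1}$. Choose $\lfloor n/(k+1)\rfloor$ disjoint sets of $k+1$ nodes uniformly at random, and set $x_e$ to zero unless $e$ lies inside one of them. The result is in $P_n$. Every edge is kept with the same probability $\lambda\ge k/(2n)$, so $\lambda x\in P_n$.

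(b) Let $n$ be large, $x\in\mathcal R_n^2$ and $\operatorname{opt}(w)=1$. Put $\varepsilon=L^{-2/9}$ and $\Lambda=L^{1/9}$. Lemma 7 gives classes $V_1,\dots,V_m$, where $\ln m=O(L^{8/9}\ln L)$ and hence $m=n^{o(1)}$. Lemma 8 gives $p$ and $w'$.

Let $\bar x$, $\bar w$ and $\bar p$ be the averages of $x$, $w'$ and $p$ over all permutations that preserve the classes. By symmetry and convexity, we have $\bar x\in\mathcal R_n^2$, $\operatorname{opt}(\bar w)\le\operatorname{opt}(w')$ and $|\bar w_{uv}|\le\Lambda(\bar p_u+\bar p_v)$. Lemma 7 gives

$$w^Tx\le w'^Tx\le w'^T\bar x+6\varepsilon n\Lambda\sum_up_u\le\bar w^T\bar x+18\Lambda\varepsilon n. \tag{14}$$

Let $\ell=\lceil\varepsilon^{-2}\rceil$, and call a class *small* if it has fewer than $(m+1)\ell$ nodes. Number the classes so that the small ones come first. Their union has at most $m(m+1)\ell\le\varepsilon n$ nodes. Obtain $\hat w$ from $\bar w$ by setting all weights inside this union to zero. Then

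$$\|\bar w-\hat w\|_1\le3\Lambda\varepsilon n,\qquad\|\hat w\|_1\le3\Lambda n. \tag{15}$$

We now imitate the dense inequality $\hat w^Tx\le\operatorname{opt}(\hat w)$ with a blow-up of a sparse graph. For a small class, let $A_i=V_i$. In each other class $V_j$, choose disjoint subsets $A_j,T_{1j},\dots,T_{jj}$ of size $\ell$. Let $J$ be the set of pairs $(i,j)$ such that $i\le j$ and $V_j$ is not small. For these pairs, put $W_{ij}=\hat w(V_i:V_j)$ if $i<j$, and $W_{jj}=\hat w(V_j)$. Let $f_i$ and $f_{ij}$ be the indicator vectors of $A_i$ and $T_{ij}$, each divided by the size of its set. We claim that

$$\sum_{(i,j)\in J}\Big(W_{ij}\,f_i^TXf_{ij}-\frac{|W_{ij}|}{4\varepsilon}(f_{ij}-f_j)^TX(f_{ij}-f_j)\Big)\le\operatorname{opt}(\hat w)+\varepsilon\|\hat w\|_1 \tag{16}$$

is valid for $P_n$.

To see this, fix a partition. For each clique $C$, let $\zeta_i(C)$ and $\zeta_{ij}(C)$ be the fractions of $A_i$ and $T_{ij}$ that lie in $C$. The term of (16) for $(i,j)$ is the sum over all $C$ of the left-hand side of

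$$W_{ij}\zeta_i\zeta_{ij}-\frac{|W_{ij}|}{4\varepsilon}(\zeta_{ij}-\zeta_j)^2\le W_{ij}\zeta_i\zeta_j+\varepsilon|W_{ij}|\zeta_i^2,$$

which holds by the AM–GM inequality. Since $\sum_C\zeta_i(C)=1$, the last terms contribute at most $\varepsilon\|\hat w\|_1$ in total. Now form a new partition by assigning each node of $V_i$ independently to $C$ with probability $\zeta_i(C)$. Its expected $\hat w$-weight is $\sum_{(i,j)\in J}W_{ij}\sum_C\zeta_i(C)\zeta_j(C)$, so this sum is at most $\operatorname{opt}(\hat w)$. This proves the claim.

In (16), the only non-zero coefficients between different sets join $T_{ij}$ to $A_i$ or $A_j$. Listing the sets $A_i$ first shows that (16) is a blow-up of a 2-degenerate graph. Hence $\bar x$ satisfies it.

The point $\bar x$ is constant inside each class and between any two classes. So, at $\bar x$, the first terms of (16) sum to $\hat w^T\bar x$. If $d_j$ is the value of $\bar x$ inside $V_j$, then $(f_{ij}-f_j)^T\bar X(f_{ij}-f_j)=2(1-d_j)/\ell\le2\varepsilon^2$. It follows that

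$$\hat w^T\bar x\le\operatorname{opt}(\hat w)+2\varepsilon\|\hat w\|_1.$$

Combining this with (14), (15) and Lemma 8, we obtain

$$w^Tx\le\operatorname{opt}(w')+30\Lambda\varepsilon n\le\lceil4n/\Lambda\rceil+30\Lambda\varepsilon n=O(n/L^{1/9}).\qquad\square$$

The proof of (a) uses only inequalities on $k+1$ nodes. So, in terms of the gap, all blow-ups of $k$-degenerate graphs together beat those inequalities by a factor of at most $O(\log^4n)$.

Theorems 1 to 3 show that $\operatorname{gap}(\mathcal R_n^k)$ is $\Theta(n)$ for $k=1$, and $n/(\log n)^{\Theta(1)}$ for every fixed $k\ge2$. We have not determined the exponent of the logarithm, which our bounds place between $1/9$ and $4$.

## References

[1] Y. Bachrach, P. Kohli, V. Kolmogorov, and M. Zadimoghaddam. Optimal coalition structure generation in cooperative graph games. In *Proc. 27th AAAI Conference on Artificial Intelligence*, 2013.

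[2] H.-J. Bandelt, M. Oosten, J.H.G.C. Rutten, and F.C.R. Spieksma. Lifting theorems and facet characterization for a class of clique partitioning inequalities. *Oper. Res. Lett.*, 24:235–243, 1999.

[3] A. Berman and N. Shaked-Monderer. *Completely Positive Matrices*. World Scientific, 2003.

[4] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.*, 40:756–772, 2015.

[5] S. Chopra and M.R. Rao. The partition problem. *Math. Program.*, 59:87–115, 1993.

[6] M. Deza, M. Grötschel, and M. Laurent. Clique-web facets for multicut polytopes. *Math. Oper. Res.*, 17:981–1000, 1992.

[7] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[8] U. Feige. Randomized graph products, chromatic numbers, and the Lovász ϑ-function. *Combinatorica*, 17:79–90, 1997.

[9] U. Feige and G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Struct. Algorithms*, 20:403–440, 2002.

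[10] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19:175–220, 1999.

[11] M.X. Goemans. Worst-case comparison of valid inequalities for the TSP. *Math. Program.*, 69:335–349, 1995.

[12] M. Grötschel and Y. Wakabayashi. Facets of the clique partitioning polytope. *Math. Program.*, 47:367–387, 1990.

[13] A.J. Hoffman and F. Pereira. On copositive matrices with −1, 0, 1 entries. *J. Combin. Theory Ser. A*, 14:302–309, 1973.

[14] J. Irmai, L.F. Naumann, and B. Andres. Chorded cycle facets of the clique partitioning polytope. arXiv:2411.03407, 2024.

[15] M. Laurent and A. Varvitsiotis. Computing the Grothendieck constant of some graph classes. *Oper. Res. Lett.*, 39:452–456, 2011.

[16] A.N. Letchford and M.M. Sørensen. New facets of the clique partitioning polytope. Manuscript, revised December 2024.

[17] R. Müller and A.S. Schulz. Transitive packing: a unifying concept in combinatorial optimization. *SIAM J. Optim.*, 13:335–367, 2002.

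[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] M. Oosten, J.H.G.C. Rutten, and F.C.R. Spieksma. The clique partitioning problem: facets and patching facets. *Networks*, 38:209–226, 2001.

[20] A. Prakash, J. Sikora, A. Varvitsiotis, and Z. Wei. Completely positive semidefinite rank. *Math. Program.*, 171:397–431, 2018.

[21] M.M. Sørensen. *A Polyhedral Approach to Graph Partitioning*. PhD thesis, Aarhus School of Business, 1995.

[22] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory Comput.*, 3:103–128, 2007.
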